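\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{An Invariant-Ball Convergence Proof for Bi-Level Descent
Aggregation Beyond Lower-Level Singleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level Descent Aggregation (BDA), due to Liu, Mu, Yuan, Zeng and Zhang,
approximates bi-level programs whose lower-level problem may have many
solutions. Its convergence proof combines a viscosity approximation theorem, a
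rate estimate and several semi-continuity arguments. In this work, we replace
them by one observation: the late steps of BDA leave a small ball near the
optimistic solution invariant. Since the steps are also contractions, every
trajectory is drawn to that ball. The resulting proof uses only textbook
inequalities for smooth convex functions. It gives the full convergence theorem
under weaker hypotheses, and it shows that the iterates and the approximate
objectives converge uniformly in the upper-level variable.
\end{abstract}

\section{Introduction}

A Bi-Level Program (BLP) minimizes one function over the minimizers of another.
We study the problem
\begin{equation}\label{eq:blp}
\min_{x\in\X,\ y\in\R^m}F(x,y),\quad \text{s.t.}\quad
y\in\S(x)=\arg\min_{y'}f(x,y').
\end{equation}
Throughout, $\X\subseteq\R^n$ is nonempty and compact, the Upper-Level (UL)
objective $F$ and the Lower-Level (LL) objective $f$ are continuous on
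$\X\times\R^m$, and every $\S(x)$ is nonempty. The Lower-Level Singleton (LLS)
condition, that $\S(x)$ is a single point, is not imposed. In its optimistic
form, Eq.~\eqref{eq:blp} asks for a minimizer over $\X$ of
\[
\varphi(x)=\inf_{y\in\S(x)}F(x,y).
\]
The BDA method of \citet{liu2020} computes a point $y_K(x)$ by $K$ steps that mix
the gradients of both objectives, and minimizes $\varphi_K(x)=F(x,y_K(x))$ in
place of $\varphi$. Their main result (Theorem~2 there, combined with their
Theorem~1) says that $y_K(x)$ approaches $\S(x)$ uniformly in $x$, that
$\varphi_K\to\varphi$ pointwise, and that optimal values and minimizers converge
accordingly. Our purpose is to prove this result more simply.

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs. Statement numbers in the middle column are
those of \citet{liu2020}.}\label{tab:compare}
\medskip
\renewcommand\arraystretch{1.2}
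\begin{tabular}{|p{4.5cm}|p{5.6cm}|p{4.5cm}|}
\hline
Step & \citet{liu2020} & This work\\
\hline\hline
Convergence of $y_K(x)$ & Proposition~1, resting on the theorem of
\citet{xu2004}; pointwise in $x$ & Proved directly from an invariant ball;
uniform in $x$\\
\hline
A bound for all $K$ and $x$ & Lemma~1 and Proposition~1 & Not needed\\
\hline
Uniform decay of the LL gap & The rate of \citet{sabach2017} & Not needed\\
\hline
From LL gap to distance & Lemma~2 and Proposition~2 & Not needed\\
\hline
Semi-continuity of $\varphi$; minima and minimizers & Level-boundedness,
Proposition~3 and Theorem~1 & Immediate from the first row\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

For fixed $x$, the inner loop of BDA is the BiG-SAM method of
\citet{sabach2017}. It is a case of the viscosity iteration
\citep{moudafi2000,xu2004}, which extends that of \citet{halpern1967}.
\citet{liu2020} import both a convergence theorem and a rate from this theory,
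and then add four variational arguments to handle the dependence on $x$
(Table~\ref{tab:compare}).

Other analyses of BDA change the setting. \citet{liu2021} remove UL strong
convexity and the continuity of $\S$. They project the iterates onto a compact
set, and their uniform estimate concerns the LL objective gap rather than the
distance to $\S(x)$. \citet{chen2025} treat manifolds under a quadratic growth
condition, and \citet{xiao2026} treat an ADMM inner step on a compact set.
Deducing the convergence of minimizers from uniform convergence of $\varphi_K$,
as we do, is the route taken by \citet{franceschi2018} under LLS. It is also the
route of \citet{li2020}, who assume a compact LL domain and a second-order
condition on $f$.

The ideas closest to ours come from the theory for fixed $x$. There it is known
that vanishing, non-summable weights suffice for gradient and proximal schemes
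\citep{cabot2005,solodov2007,latafat2023} and for suitable classes of
nonexpansive maps \citep{yamada2004,suzuki2007,saejung2010}. A recurring device,
for instance in \citet{cabot2005}, \citet{solodov2007} and \citet{mainge2008},
is that a late step can move away from the solution only if it starts near the
solution. It is applied along one trajectory, through a case distinction.
Proposition~\ref{prop:ball} below is a version of this device for the iteration
maps themselves, which removes the case distinction and allows $x$ to vary. The
contraction estimate that we use is standard, as is the use of one \emph{large}
invariant ball to bound the iterates \citep{xu2004,sabach2017}. We know of no
earlier convergence proof for BDA by \emph{small} invariant balls.

\subsection{Our Contributions}

The original proof treats convergence at each $x$ and uniformity in $x$ by
separate arguments. Substituting a shorter theorem for fixed $x$ would simplify
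only the first row of Table~\ref{tab:compare}. We obtain both from the same
argument.
\begin{itemize}
\item We prove the convergence theorem of BDA (Theorem~\ref{thm:bda}) without
quoting any convergence result and without a rate estimate. The whole proof is
in Appendices~\ref{app:recipe} and~\ref{app:bda}.
\item The proof covers every parameter choice of \citet{liu2020}, drops their
Lipschitz assumption on $F$, and strengthens pointwise convergence to uniform
convergence.
\item As a byproduct, we determine exactly when $y_K(x)$ approaches $\S(x)$
uniformly (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Bi-level Descent Aggregation}

\subsection{The Aggregated Iteration}

A differentiable function is called $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assum}\label{as:obj}
There are $L_F,L_f,\sigma>0$ such that, at each $x\in\X$, the function
$F(x,\cdot)$ is $\sigma$-strongly convex and $L_F$-smooth, and the function
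$f(x,\cdot)$ is convex and $L_f$-smooth.
\end{assum}

The set $\S(x)$ is then closed and convex, and $F(x,\cdot)$ has exactly one
minimizer $y^*(x)$ on it. Thus $\varphi(x)=F(x,y^*(x))$. Write the UL step, the
LL step and their aggregation as
\[
U(x,y)=y-s_u\nabla_yF(x,y),\qquad V(x,y)=y-s_l\nabla_yf(x,y),\qquad
\T_\alpha=\alpha U+(1-\alpha)V.
\]
In this notation BDA reads
\begin{equation}\label{eq:bda}
y_{k+1}(x)=\T_{\alpha_k}(x,y_k(x)),\qquad \varphi_K(x)=F(x,y_K(x)).
\end{equation}

\begin{assum}\label{as:par}
The initialization $y_0:\X\to\R^m$ is bounded (e.g., constant), and
\[
0<s_u<2/L_F,\qquad 0<s_l<2/L_f,\qquad \alpha_k\in[0,1],\qquad \alpha_k\to0,
\qquad \textstyle\sum_k\alpha_k=\infty.
\]
\end{assum}

\citet{liu2020} take $s_l\le1/L_f$, $s_u\le2/(L_F+\sigma)$ and, for $k\ge1$,
\[
\alpha_k=\min\Big\{\frac{2\gamma}{k(1-\beta)},\,1-\varepsilon\Big\},\qquad
\beta=\sqrt{1-\frac{2s_u\sigma L_F}{\sigma+L_F}},\qquad
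\gamma\in(0,1],\quad\varepsilon\in(0,1).
\]
These weights are eventually a fixed positive multiple of $1/k$, so all of these
choices satisfy Assumption~\ref{as:par}.

\begin{remark}
\citet{liu2020} also assume that $F(x,\cdot)$ is Lipschitz on $\R^m$. A strongly
convex function grows at least quadratically, so that assumption, read
literally, cannot hold together with Assumption~\ref{as:obj}. We omit it. The
theorem proved below therefore contains theirs and is not vacuous. For instance,
it applies to their Example~1.
\end{remark}

\subsection{The Uniformity Issue and a Counter-Example}

The next example shows that the result does not follow from convergence at each
fixed $x$ alone.

\begin{example}\label{ex:ce}
Let $\X=[0,1]$, $m=1$, $F(x,y)=\frac12(y-1)^2$, $f(x,y)=\frac12x^2y^2$ and
$y_0=1$. Assumption~\ref{as:obj} holds, $\S(0)=\R$, and $\S(x)=\{0\}$ for $x>0$.
Each $y_K$ is a polynomial in $x$ with $y_K(0)=1$. Letting $x\downarrow0$ gives
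$\sup_{x\in\X}\dist(y_K(x),\S(x))\ge1$ for every $K$.
\end{example}

\section{Theoretical Investigations}

We first isolate two properties of the maps $\T_\alpha$ that force uniform
convergence (Section~\ref{sec:recipe}). We then verify them for BDA
(Section~\ref{sec:conv}) and examine the hypothesis on $\S$
(Section~\ref{sec:sharp}). The proofs are collected in the Appendix.

\subsection{An Invariant-Ball Proof Recipe}\label{sec:recipe}

Let $\B_r(p)$ be the closed Euclidean ball with center $p$ and radius $r$.
Limits $x\to\bar x$ are taken within $\X$, and $x=\bar x$ is allowed.

\begin{defi}
The mapping $\S$ is Inner Semi-Continuous (ISC) on $\X$ if
$\dist(y,\S(x))\to0$ as $x\to\bar x$, for all $\bar x\in\X$ and
$y\in\S(\bar x)$.
\end{defi}

A continuous set-valued mapping is ISC by definition. The two properties are as
follows.
\begin{enumerate}
\item[(1)] \textbf{Contraction property:} Each $\T_\alpha$ is continuous on
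$\X\times\R^m$, and there is $c\in(0,1]$ such that $\T_\alpha(x,\cdot)$ is
$(1-c\alpha)$-Lipschitz for all $x\in\X$ and $\alpha\in[0,1]$.
\item[(2)] \textbf{Invariant ball property at $\bar x$:} There are centers
$p(x)$, with $p(x)\to y^*(\bar x)$ as $x\to\bar x$, such that for every $r>0$
some $\delta\in(0,1)$ satisfies
\[
\T_\alpha\big(x,\B_r(p(x))\big)\subseteq\B_r(p(x))\qquad\text{whenever }
\|x-\bar x\|<\delta\text{ and }0\le\alpha<\delta.
\]
\end{enumerate}
By the second property some trajectory stays near $y^*(\bar x)$. By the first,
all trajectories merge. This gives the following theorem.

\begin{thm}\label{thm:recipe}
Let Assumptions~\ref{as:obj} and~\ref{as:par} hold. Suppose that the contraction
property holds, and that the invariant ball property holds at every
$\bar x\in\X$. Then $y^*$ is continuous and $y_K\to y^*$ uniformly on $\X$.
\end{thm}

\subsection{Convergence Properties of BDA}\label{sec:conv}

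The contraction property comes from standard facts about gradient steps.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:obj} and~\ref{as:par}, $U$ and $V$ are continuous and
the contraction property holds. Moreover, if $p\in\S(x)$, then $V(x,p)=p$ and
\[
\|V(x,y)-p\|\le\|y-p\|,\qquad\text{with equality only if }y\in\S(x).
\]
\end{lemma}

The next proposition is the key step. To see why it should hold, consider a
point on a sphere around $y^*(\bar x)$. If the point is not an LL solution, the
LL step moves it strictly inward. If it is an LL solution, the LL step fixes it
and the UL step points inward, because $F$ is smaller at the center.

\begin{prop}\label{prop:ball}
Let Assumptions~\ref{as:obj} and~\ref{as:par} hold, and let $\bar x\in\X$
satisfy
\begin{equation}\label{eq:isc}
\dist(y^*(\bar x),\S(x))\to0\quad\text{as }x\to\bar x.
\end{equation}
Then the invariant ball property holds at $\bar x$.
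\end{prop}

Together, these statements yield the main theorem.

\begin{thm}\label{thm:bda}
Let Assumptions~\ref{as:obj} and~\ref{as:par} hold, and let $\S$ be continuous,
or merely ISC, on $\X$. Then $y^*$ and $\varphi$ are continuous, and
$y_K\to y^*$ and $\varphi_K\to\varphi$ uniformly on $\X$. In particular:
\begin{enumerate}
\item[(i)] $\sup_{x\in\X}\dist(y_K(x),\S(x))\to0$.
\item[(ii)] $\varphi$ is lower semi-continuous, and
$\varphi_K(x)\to\varphi(x)$ for every $x\in\X$.
\item[(iii)] $\inf_\X\varphi_K\to\inf_\X\varphi$. If $x_K$ minimizes
$\varphi_K$ on $\X$, then every limit point of $\{x_K\}$ minimizes $\varphi$ on
$\X$.
\item[(iv)] If $\rho>0$ is fixed and $x_K$ minimizes $\varphi_K$ on
$\X\cap\B_\rho(x_K)$, then every limit point of $\{x_K\}$ is a local minimizer
of $\varphi$ on $\X$.
\end{enumerate}
\end{thm}

\begin{remark}
Items (i) and (ii) are the LL solution set property and the UL objective
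convergence property, which form the conclusion of Theorem~2 of
\citet{liu2020}. Items (iii) and (iv) are the conclusions of their Theorems~1
and~4 for BDA. Their nonsmooth extension is treated in
Appendix~\ref{app:nonsmooth}.
\end{remark}

\subsection{Sharpening the Continuity Condition}\label{sec:sharp}

The proof uses inner semi-continuity only through Eq.~\eqref{eq:isc}, which
fails at $\bar x=0$ in Example~\ref{ex:ce}. This condition cannot be weakened.

\begin{prop}\label{prop:sharp}
Let Assumptions~\ref{as:obj} and~\ref{as:par} hold, with $y_0$ continuous. The
following are equivalent: {\rm(a)} Eq.~\eqref{eq:isc} holds at every
$\bar x\in\X$; {\rm(b)} $y^*$ is continuous; {\rm(c)} $y_K\to y^*$ uniformly on
$\X$; {\rm(d)} $\sup_{x\in\X}\dist(y_K(x),\S(x))\to0$.
\end{prop}

\section{Conclusions}

BDA converges because its steps are contractions that eventually preserve a
small ball near the optimistic solution. Both facts concern a single step and
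hold for all nearby UL variables at once, so uniformity needs no separate
estimate. The argument is qualitative. It proves the whole convergence theorem
of \citet{liu2020}, but it does not give the $O(1/K)$ bound on the LL gap that
they quote as an intermediate step.

\appendix
\section*{Appendix}

Appendices~\ref{app:recipe} and~\ref{app:bda} form the complete proof of
Theorem~\ref{thm:bda}. Appendices~\ref{app:sharp} and~\ref{app:nonsmooth}
contain complements on which that proof does not depend.

\section{Proof of Section~\ref{sec:recipe}}\label{app:recipe}

\subsection{Proof of Theorem~\ref{thm:recipe}}

\begin{proof}
Fix $\bar x\in\X$ and $r>0$, and take $p$ and $\delta$ from the invariant ball
property. Shrink $\delta$ so that $\|p(x)-y^*(\bar x)\|\le r$ on
$W=\{x\in\X:\|x-\bar x\|<\delta\}$. Choose $N$ with $\alpha_k<\delta$ for all
$k\ge N$. The function $y_N$ is bounded, since $\X$ is compact and $y_N$ arises
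from the bounded function $y_0$ by finitely many continuous maps. Hence
$M=\sup_{x\in W}\|y_N(x)-p(x)\|$ is finite.

For $x\in W$, start a second trajectory of Eq.~\eqref{eq:bda} from $p(x)$ at
time $N$. It never leaves $\B_r(p(x))$. By the contraction property, its
distance from $y_K(x)$ at time $K$ is at most
$M\exp(-c\sum_{k=N}^{K-1}\alpha_k)$, which tends to $0$. So there is $K_0$ with
\begin{equation}\label{eq:local}
\|y_K(x)-y^*(\bar x)\|\le3r\qquad\text{for all }x\in W,\ K\ge K_0.
\end{equation}

As $\bar x$ and $r$ are arbitrary, the case $x=\bar x$ shows that $y_K\to y^*$
pointwise on $\X$. Letting $K\to\infty$ in Eq.~\eqref{eq:local} now gives
$\|y^*(x)-y^*(\bar x)\|\le3r$ on $W$. Thus $y^*$ is continuous, and
$\|y_K-y^*\|\le6r$ on $W$ for $K\ge K_0$. For each $r$, finitely many such sets
$W$ cover $\X$, so the convergence is uniform.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}\label{app:bda}

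We use the following textbook inequalities
\citep[Section~2.1]{nesterov2004}. If $h$ is convex and $L$-smooth on $\R^m$ and
$d=\nabla h(y)-\nabla h(z)$, then
\begin{equation}\label{eq:textbook}
0\le h(z)-h(y)-\langle\nabla h(y),z-y\rangle\le\tfrac L2\|z-y\|^2,\qquad
\|d\|^2\le L\langle d,y-z\rangle.
\end{equation}
If $h$ is $\sigma$-strongly convex, then also
$\langle d,y-z\rangle\ge\sigma\|y-z\|^2$.

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $(h,L,s)$ be $(F(x,\cdot),L_F,s_u)$ or $(f(x,\cdot),L_f,s_l)$. For a unit
vector $e$ and $t>0$, the quotient $(h(y+te)-h(y))/t$ is continuous in $(x,y)$
and lies within $Lt/2$ of $\langle\nabla h(y),e\rangle$. So both gradients are
uniform limits of continuous functions of $(x,y)$, and $U$ and $V$ are
continuous.

Expanding the square and using Eq.~\eqref{eq:textbook}, we get
\[
\|y-z-sd\|^2\le\|y-z\|^2-s(2-sL)\langle d,y-z\rangle,\qquad\text{where }
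s(2-sL)>0.
\]
For $F$, this shows that $U(x,\cdot)$ is Lipschitz with constant
$1-c:=\sqrt{1-\sigma s_u(2-s_uL_F)}<1$. For $f$, it shows that $V(x,\cdot)$ is
$1$-Lipschitz. Hence $\T_\alpha(x,\cdot)$ is $(1-c\alpha)$-Lipschitz. Finally,
take $h=f(x,\cdot)$ and $z=p\in\S(x)$. Then $\nabla h(p)=0$, so $V(x,p)=p$ and
$\langle d,y-p\rangle\ge f(x,y)-f(x,p)$. The last difference is positive unless
$y\in\S(x)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}

\begin{proof}
Put $z=y^*(\bar x)$ and let $p(x)$ be the point of $\S(x)$ nearest to $z$. By
Eq.~\eqref{eq:isc}, $p(x)\to z$ as $x\to\bar x$. Suppose that, for some $r>0$,
no $\delta$ works. Then there are sequences $x^t\to\bar x$, $\alpha^t\to0$ in
$[0,1]$, and $y^t$ such that, with
\[
p^t=p(x^t),\qquad u^t=U(x^t,y^t),\qquad v^t=V(x^t,y^t),\qquad
w^t=v^t+\alpha^t(u^t-v^t),
\]
we have
\begin{equation}\label{eq:escape}
\|v^t-p^t\|\le\|y^t-p^t\|\le r<\|w^t-p^t\|.
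\end{equation}
The first inequality here is Lemma~\ref{lem:step}. Since $\{y^t\}$ is bounded,
we may pass to a subsequence with $y^t\to\bar y$. Both $v^t$ and $w^t$ then tend
to $V(\bar x,\bar y)$, so the two ends of Eq.~\eqref{eq:escape} have the same
limit. Therefore
\[
\|V(\bar x,\bar y)-z\|=\|\bar y-z\|=r.
\]
By Lemma~\ref{lem:step}, $\bar y\in\S(\bar x)$, and hence
$V(\bar x,\bar y)=\bar y$. It follows that $w^t-p^t\to\bar y-z$ and
$u^t-v^t\to-s_u\nabla_yF(\bar x,\bar y)$.

By Eq.~\eqref{eq:escape} and the Cauchy--Schwarz inequality,
\[
\alpha^t\langle u^t-v^t,\,w^t-p^t\rangle
=\|w^t-p^t\|^2-\langle v^t-p^t,\,w^t-p^t\rangle>0.
\]
In particular $\alpha^t>0$. Dividing by $\alpha^t$ and passing to the limit
gives $\langle\nabla_yF(\bar x,\bar y),z-\bar y\rangle\ge0$, so
$F(\bar x,z)\ge F(\bar x,\bar y)$ by convexity. But $z$ is the only minimizer of
$F(\bar x,\cdot)$ on $\S(\bar x)$, while $\bar y\in\S(\bar x)$ and
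$\|\bar y-z\|=r>0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bda}}

\begin{proof}
Since $\S$ is ISC, Eq.~\eqref{eq:isc} holds at every point. By
Lemma~\ref{lem:step}, Proposition~\ref{prop:ball} and Theorem~\ref{thm:recipe},
$y^*$ is continuous and $y_K\to y^*$ uniformly. Thus
$\varphi=F(\cdot,y^*(\cdot))$ is continuous. As $F$ is uniformly continuous on
the compact set $\{(x,y):x\in\X,\ \|y-y^*(x)\|\le1\}$, we also have
$\eta_K:=\sup_\X|\varphi_K-\varphi|\to0$. This gives (ii), and (i) holds because
$y^*(x)\in\S(x)$.

Next, $|\inf_\X\varphi_K-\inf_\X\varphi|\le\eta_K$. Let $x_K\to\bar x$ along a
subsequence. If $x\in\X$ satisfies $\varphi_K(x_K)\le\varphi_K(x)$ for all large
$K$ in that subsequence, then $\varphi(x_K)\le\varphi(x)+2\eta_K$, and so
$\varphi(\bar x)\le\varphi(x)$. In (iii) this applies to every $x\in\X$. In (iv)
it applies to every $x\in\X$ with $\|x-\bar x\|<\rho$.
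\end{proof}

\section{Proof of Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
By Lemma~\ref{lem:step}, Proposition~\ref{prop:ball} and
Theorem~\ref{thm:recipe}, (a) implies (b) and (c). Since $y^*(x)\in\S(x)$, (b)
implies (a), and (c) implies (d). Assume (d) and fix $\bar x\in\X$. Each $y_K$
is continuous, so
\[
\limsup_{x\to\bar x}\,\dist(y^*(\bar x),\S(x))
\le\|y^*(\bar x)-y_K(\bar x)\|+\sup_{x\in\X}\dist(y_K(x),\S(x)).
\]
As $K\to\infty$, the last term vanishes by (d). The other term on the right
vanishes by Theorem~\ref{thm:bda}, applied with $\{\bar x\}$ in place of $\X$.
This proves (a).
\end{proof}

\section{Extension to a Nonsmooth LL Objective}\label{app:nonsmooth}

Let $g:\X\times\R^m\to\R$ be continuous, and convex in $y$. Redefine
\[
\S(x)=\arg\min_y\{f(x,y)+g(x,y)\},\qquad
V(x,y)=\prox_{s_lg(x,\cdot)}\big(y-s_l\nabla_yf(x,y)\big),
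\]
with $\S(x)$ again assumed nonempty. The vanishing weight $\alpha_k$ stays on
the UL step, as in Eq.~\eqref{eq:bda} and in \citet{sabach2017}. (The nonsmooth
update displayed by \citet{liu2020} interchanges the two weights, which we read
as a misprint.)

\begin{thm}
Theorem~\ref{thm:bda} remains true with these definitions of $\S$ and $V$.
\end{thm}

\begin{proof}
The sets $\S(x)$ are still closed and convex, and the proofs above use $V$ only
through Lemma~\ref{lem:step}. So it suffices to check that lemma for the new
$V$.

The point $V(x,y)$ is the unique minimizer of the convex function
\[
v\mapsto s_lg(x,v)+\tfrac12\|v-y+s_l\nabla_yf(x,y)\|^2,
\]
which is jointly continuous in $(x,y,v)$. For $(x,y)=(\bar x,\bar y)$, its
values on any given sphere around $V(\bar x,\bar y)$ exceed its value at the
center. By compactness of the sphere, this remains true for $(x,y)$ near
$(\bar x,\bar y)$. Convexity then places $V(x,y)$ inside the sphere. Thus $V$ is
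continuous.

Now fix $x$ and suppress it. The optimality condition for the above minimization
shows that $V(y)=y$ if and only if $-\nabla f(y)\in\partial g(y)$, that is,
$y\in\S$. The proximal map $P$ of a continuous convex function is firmly
nonexpansive \citep[Theorem~6.42]{beck2017}, which means that
$\|Pa-Pb\|^2\le\|a-b\|^2-\|(a-Pa)-(b-Pb)\|^2$. With
$d=\nabla f(y)-\nabla f(z)$, this and Eq.~\eqref{eq:textbook} give
\[
\|V(y)-V(z)\|^2\le\|y-z\|^2-s_l\big(\tfrac2{L_f}-s_l\big)\|d\|^2
-\|(y-V(y))-(z-V(z))-s_ld\|^2.
\]
So $V$ is $1$-Lipschitz, and the contraction property follows as before. If
$z\in\S$ and $\|V(y)-z\|=\|y-z\|$, both subtracted terms vanish. Then $d=0$ and
$V(y)=y$, so $y\in\S$.
\end{proof}

\end{document}
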